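\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{algorithm}{Algorithm}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Q}{\mathcal Q}
\newcommand{\Id}{\mathrm{Id}}

\title{Linear Convergence of Constrained Block Iterative Methods without Consistency or Polyhedrality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the projected block iterative method (P-BIM) for a linear system $Ax=b$ with convex constraints. Mirzapour, Cegielski and Elfving proved that it converges linearly when the block operators have a common fixed point and the constraint sets are polyhedral. We show that both hypotheses can be dropped for Lebesgue almost every $(A,b)$. The constraint may be any closed convex set, or any boundedly linearly regular family of such sets. For inconsistent data the stationary method converges linearly to a unique limit cycle. For bounded constraints we further estimate the global contraction factor $q$ of one sweep. In a box of data, the proportion of systems with $q>1-\mu$ is at most $K\mu\log(2/\mu)$, where $K$ is polynomial in the size parameters of the problem and independent of the shape of the individual sets. An example shows that this order in $\mu$ is optimal.
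\end{abstract}

\section{Introduction}

Algebraic methods for image reconstruction look for a solution of
\begin{equation}\label{system}
Ax=b,\qquad A\in\mathbb R^{m\times n},\quad b\in\mathbb R^m,
\end{equation}
in a closed convex set that encodes prior knowledge. With measured data there is often no exact solution. Moreover, many useful constraints, such as bounds on the energy or on the isotropic total variation, are not polyhedral. We ask how fast projected block iteration converges in these situations.

\subsection{Some background}
For consistent problems, linear convergence of projection methods follows from linear regularity of the sets and operators involved \cite{BB96,CRZ18}. Polyhedrality ensures this regularity, as does a relative interior condition. The analysis of P-BIM in \cite{MCE} takes this route.

For inconsistent problems a sequential method can in general only approach a limit cycle. For unconstrained block iteration see \cite{EHL81}, and for cyclic projections, including the polyhedral case, see \cite{BBL97}. Local linear convergence to cycles under an assumed error bound is proved in \cite{LTT18}. Recent work on polyhedral sets establishes boundedness of relaxed projections under any control \cite{BT25,RC26}. The cycles of three or more projections do not minimize any universal functional \cite{BCC12}, so results on optimization do not apply to them directly.

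In optimization, quadratic growth gives linear convergence of the projected gradient method \cite{DL18}. Quadratic growth at the minimizer holds after almost every linear perturbation of the objective. For convex functions this comes from Alexandrov's theorem, and for semialgebraic ones see \cite{DIL16}. Such statements give no bound on the rate. Polynomial bounds under random perturbations are the subject of smoothed analysis \cite{ST04}. The closest results known to us are those of \cite{AS24}, on gradient methods for matrix games, where the constraints are simplices, and of \cite{AB15}, on the average condition of conic feasibility problems.

\subsection{Block-iterative Algorithms}
Split the rows of \eqref{system} into $p$ disjoint blocks $(A_t,b^t)$. Let $M_t$ be symmetric positive definite weight matrices and put $\hat A_t=M_t^{1/2}A_t$. The weights may depend on $A$, as Cimmino's weights do. We assume that they are locally Lipschitz on an open set $\mathcal A$ of matrices with nonzero blocks, whose complement is a null set. Only $A\in\mathcal A$ is considered. All norms are Euclidean or spectral.

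Let $C_1,\dots,C_p\subseteq\mathbb R^n$ be closed and convex, with $C=\bigcap_tC_t\ne\emptyset$. Put
\[
U_{t,\lambda}x=P_{C_t}\Big(x+\frac{\lambda}{\|\hat A_t\|^2}A_t^TM_t(b^t-A_tx)\Big),
\qquad [k]=(k\bmod p)+1,
\]
where $P_{C_t}$ is the metric projection.

\begin{algorithm}[P-BIM]
Choose $x^0\in\mathbb R^n$ and set $x^{k+1}=U_{[k],\lambda_k}x^k$ for $k\ge0$.
\end{algorithm}

For $\lambda>0$, the set $\Fix U_{t,\lambda}$ consists of the minimizers of $\|A_tx-b^t\|_{M_t}$ over $C_t$. Let $F$ be the intersection of these $p$ sets. We say that $x^k\to x^*$ \emph{linearly} if $\|x^k-x^*\|\le Kr^k$ for some $K$ and some $r<1$. The result to be improved is the following.

\begin{theorem}[{\cite[Theorem 1.3]{MCE}}]\label{old}
Let $\lambda_k\in[\varepsilon,2-\varepsilon]$ with $\varepsilon\in(0,1)$, and let $F\neq\emptyset$. Then P-BIM converges to a point of $F$. The convergence is linear if the $C_t$ are polyhedral.
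\end{theorem}

When $F=\emptyset$ the limit cycle depends on the relaxation parameters, as the two scalar equations $x=0$, $x=1$ already show. In that case we use \emph{stationary} parameters $\lambda_k=\omega_{[k]}$, with $\omega_1,\dots,\omega_p\in(0,2)$. One sweep is then the operator
\[
T=U_{p,\omega_p}\cdots U_{1,\omega_1}.
\]

The family $\{C_t\}$ is \emph{boundedly linearly regular} if on every bounded set $\dist(x,C)\le\kappa\max_t\dist(x,C_t)$ for some $\kappa$. This condition does not involve $(A,b)$, and it is automatic in the usual case $C_1=\dots=C_p$. It also holds for polyhedra, and for sets whose relative interiors meet \cite[Theorem 2.14]{CRZ18}.

\begin{theorem}\label{main}
Let $\{C_t\}$ be boundedly linearly regular and let $\omega_t\in(0,2)$. For Lebesgue almost every $(A,b)$ the following hold for all $x^0$.
\begin{enumerate}
\item[(i)] If $F\ne\emptyset$, then P-BIM converges linearly to a point of $F$, for every $\varepsilon\in(0,1)$ and all $\lambda_k\in[\varepsilon,2-\varepsilon]$. The same is true under any almost cyclic control.
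\item[(ii)] Whether or not $F$ is empty, $T$ has a fixed point, and $T^kx^0$ converges linearly to one.
\item[(iii)] If $b\notin A(C)$, this fixed point is unique.
\end{enumerate}
If the $C_t$ are polyhedral, then (i) and (ii) hold for every $(A,b)$.
\end{theorem}

Here a control is almost cyclic if, for some $s$, any $s$ consecutive steps use every block. The last sentence of the theorem contains the linear convergence statement of Theorem \ref{old}; it follows by standard arguments from Robinson's theorem \cite{Rob81}. The main content is the case of general convex sets, where an exceptional null set cannot be avoided (Section \ref{examples}).

\subsection{Rate of convergence}
We derive Theorem \ref{main} from a quantitative result. If the $C_t$ are compact, then $\Fix T\ne\emptyset$ by Brouwer's theorem. Define the global contraction factor
\[
q=q(A,b)=\sup_{x\notin\Fix T}\frac{\dist(Tx,\Fix T)}{\dist(x,\Fix T)}.
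\]
Since $T$ is nonexpansive, $q\le1$. If $q<1$, Fej\'er monotonicity \cite[Fact 2.11]{CRZ18} shows that $T^kx^0$ has a limit $x^*\in\Fix T$ and
\begin{equation}\label{fejer}
\|T^kx^0-x^*\|\le2q^k\dist(x^0,\Fix T).
\end{equation}

Let $\Q=\Q_A\times\Q_b\subset\mathcal A\times\mathbb R^m$ be a closed box with edges parallel to the axes. Put $\Theta_t=\omega_tM_t/\|\hat A_t\|^2$ and $\Theta=\operatorname{diag}(\Theta_1,\dots,\Theta_p)$. We measure the size of the problem by a number $R\ge2$ such that
\begin{itemize}
\item[(S1)] $m,n\le R$ and $1/R\le\omega_t\le2-1/R$;
\item[(S2)] $\|x\|\le R$ on each $C_t$, and $\dist(x,C)\le R\max_t\dist(x,C_t)$ on $C_p$;
\item[(S3)] all edges of $\Q$ have length at least $1/R$, the norms of $A,b,\Theta,\Theta^{-1}$ are at most $R$ on $\Q$, and $\Theta$ is $R$-Lipschitz on $\Q_A$.
\end{itemize}
We write $\vol$ for Lebesgue outer measure.

\begin{theorem}\label{rate}
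There is an absolute constant $c$ such that, under (S1)--(S3),
\begin{equation}\label{tail}
\frac{\vol\{(A,b)\in\Q:\ q(A,b)>1-\mu\}}{\vol\Q}\le R^c\,\mu\log\frac2\mu,
\qquad0<\mu\le1.
\end{equation}
The order $\mu\log(1/\mu)$ as $\mu\to0$ cannot be improved.
\end{theorem}

Thus, suppose that the entries of a given system are perturbed by independent uniform errors, so that the data range over $\Q$. With probability at least $1-\eta$, the distance from any starting point to $\Fix T$ is reduced by a factor $\delta$ within
\[
R^{c'}\,\eta^{-1}\log(2/\eta)\,\log(2/\delta)
\]
sweeps, where $c'$ is absolute. No curvature bound, number of facets or Hoffman constant of the system enters. To our knowledge this estimate is new also for $p=1$, that is, for the projected Landweber method.

The proof varies one matrix entry at a time and uses monotonicity in that entry. This device is familiar from the isolation lemmas of discrete optimization \cite{MVV87,BV06}. Here it is applied to limit cycles, and combined with a change of the right-hand side that enlarges the residual but keeps the cycle fixed.

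\subsection{Organization}
Section \ref{cycles} attaches to each cycle a growth constant that controls $q$. Section \ref{perturb} studies how cycles depend on $A$ and on $b$. The estimate \eqref{tail} and Theorem \ref{main} are proved in Section \ref{analysis}. Section \ref{examples} treats sharpness.

\section{P-BIM and its limit cycles}\label{cycles}

\subsection{One step}
Let $N_t(x)$ be the normal cone of $C_t$ at $x\in C_t$. Then $x=P_{C_t}y$ if and only if $y-x\in N_t(x)$; we call $y-x$ the \emph{normal} of this projection. If $\nu\in N_t(x)$ and $\nu'\in N_t(x')$, then
\begin{equation}\label{normal}
0\le-\ip{\nu}{x'-x}\le\ip{\nu'-\nu}{x'-x}.
\end{equation}

Let $U=U_{t,\lambda}$ with $0<\lambda\le2-\varepsilon$ and $0<\varepsilon\le1$. The matrix $H=\hat A_t^T\hat A_t/\|\hat A_t\|^2$ is positive semidefinite of norm one. Put $e=y-x$ and $e^+=Uy-Ux$, and let $w$ be the difference of the two normals. Then $e-\lambda He=e^++w$. Squaring gives
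\begin{equation}\label{step}
\|e\|^2-\|e^+\|^2\ge\lambda(2-\lambda)\ip{He}{e}+2\ip{w}{e^+}+\|w\|^2
\ge\frac\varepsilon4\|e-e^+\|^2.
\end{equation}
The second inequality uses \eqref{normal} and $\|e-e^+\|^2\le2\lambda^2\ip{He}e+2\|w\|^2$. In particular, $U$ is nonexpansive.

\subsection{Cycles and growth}
From here to the end of Subsection \ref{consistent} we assume (S1)--(S3). The notation $\alpha\lesssim\beta$ means $\alpha\le R^c\beta$ with an absolute constant $c$, and $O(\beta)$ stands for a quantity of norm $\lesssim\beta$. Numerical factors and powers of $p,m,n$ are absorbed in this notation.

Let $\Q_b^+$ be $\Q_b$ dilated about its center by the factor $1+1/m$. It contains all points within $1/(2R^2)$ of $\Q_b$. Also $\vol\Q_b^+\le3\vol\Q_b$, and $\|b\|\le3R$ on $\Q_b^+$.

We shall need under-relaxed cycles. For $0<\tau\le1$, a \emph{$\tau$-cycle} for $(A,b)$ is a tuple $X=(x_1,\dots,x_p)\in\prod_tC_t$ such that $x_t=U_{t,\tau\omega_t}x_{t-1}$, where $x_0=x_p$. Equivalently,
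\begin{equation}\label{cycle}
x_{t-1}-x_t=\tau A_t^Tu_t+\nu_t,\qquad
u_t=\Theta_t(A_tx_{t-1}-b^t),\qquad \nu_t\in N_t(x_t).
\end{equation}
Such tuples exist by Brouwer's theorem. We call $u=(u_1,\dots,u_p)\in\mathbb R^m$ the \emph{residual} of $X$. A \emph{cycle} is a $1$-cycle.

For $Y=(y_1,\dots,y_p)\in\prod_tC_t$ put $e_t=y_t-x_t$ and
\begin{equation}\label{growth}
G_X(Y)=\|Ae_p\|^2+\sum_{t=1}^p\big(\|e_t-e_p\|^2-\ip{\nu_t}{e_t}\big),
\qquad
\gamma(X)=\inf_{e_p\ne0}\frac{G_X(Y)}{\|e_p\|^2}.
\end{equation}
The growth constant $\gamma(X)\in[0,\infty]$ depends only on $A$, the points $x_t$ and the normals $\nu_t$.

For fixed $\tau$, and data in a closed box, the triples $(A,b,X)$ satisfying \eqref{cycle} form a compact set on which $u$ and $\nu_t$ are continuous. The exceptional sets constructed below are continuous images of subsets of compact sets defined by finitely many weak or strict continuous inequalities. They are therefore $\sigma$-compact, and Fubini's theorem applies to them.

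\begin{lemma}\label{sweep}
Let $X$ be a cycle, $y_0\in\mathbb R^n$ and $y_t=U_{t,\omega_t}y_{t-1}$. Then
\[
G_X(Y)\lesssim\|y_0-x_p\|^2-\|Ty_0-x_p\|^2.
\]
\end{lemma}

\begin{proof}
Let $D$ denote the right-hand side and put $e_0=y_0-x_p$. Sum \eqref{step} over the sweep. All terms are nonnegative, so each of $\|A_te_{t-1}\|^2$, $\|e_t-e_{t-1}\|^2$ and, by \eqref{normal}, $-\ip{\nu_t}{e_t}$ is $\lesssim D$. The triangle inequality gives the same bound for $\|e_t-e_p\|^2$ and $\|A_te_p\|^2$.
\end{proof}

\begin{lemma}\label{small}
Every cycle satisfies $\sum_t\|\nu_t\|\lesssim\|u\|$. If $u=0$, then $x_1=\dots=x_p$ is a solution of \eqref{system} in $C$.
\end{lemma}

\begin{proof}
Put $S=\sum_t\|\nu_t\|$ and $z=P_Cx_p$. By \eqref{cycle}, $\|x_t-x_p\|\lesssim\|u\|+S$. Hence (S2) gives $\|x_t-z\|\lesssim\|u\|+S$. Since $z\in C_t$,
\[
\|x_t-z\|^2+\|\nu_t\|^2\le\|x_{t-1}-z-A_t^Tu_t\|^2.
\]
Summing over $t$ yields $S^2\lesssim\|u\|(\|u\|+S)$, and so $S\lesssim\|u\|$. The last claim now follows from \eqref{cycle}.
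\end{proof}

\subsection{Comparing two cycles}
Let $X$ and $X'$ be $\tau$-cycles for $(A,b)$ and $(A',b')$, respectively. Put
\[
d_t=x_t'-x_t,\qquad v=u'-u,\qquad w_t=\nu_t'-\nu_t,\qquad
g_t=\tau\big((A_t')^Tu_t'-A_t^Tu_t\big).
\]
Then $d_0=d_p$ and
\begin{equation}\label{difference}
d_{t-1}-g_t=d_t+w_t.
\end{equation}
Squaring and summing, we obtain
\begin{equation}\label{energy}
W:=\sum_t\big(2\ip{w_t}{d_t}+\|w_t\|^2\big)=\sum_t\big(\|g_t\|^2-2\ip{g_t}{d_{t-1}}\big).
\end{equation}
By \eqref{normal}, $\ip{w_t}{d_t}\ge0$. The definition of $\Theta_t$ gives $\|A_t^Tv_t\|^2\le\omega_t\ip{v_t}{\Theta_t^{-1}v_t}$ for any vector $v_t$. Therefore
\begin{equation}\label{coercive}
\tau^2\|A_t^Tv_t\|^2-2\tau\ip{v_t}{\Theta_t^{-1}v_t}\le-\tau R^{-2}\|v_t\|^2.
\end{equation}

\section{Perturbation analysis}\label{perturb}

\subsection{Perturbing the matrix}
Fix $b\in\Q_b^+$, $\tau\in(0,1]$ and a position $(i,j)$ in the matrix. Let $Z$ have entry one in that position and zeros elsewhere, and let $Z_t$ be its row blocks. Coordinates of vectors are written as superscripts in parentheses. No constant in this subsection depends on $\tau$.

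\begin{lemma}\label{entry}
There are $1\le K_0,K_1\lesssim1$ with the following property. For a $\tau$-cycle $X$ for $(A,b)$ define
\[
\psi=K_0a_{ij}-\phi,\qquad\phi=\sum_t\ip{u_t}{Z_tx_{t-1}}.
\]
Let $A$ and $A'=A+sZ$ lie in $\Q_A$, with $\tau$-cycles $X$ and $X'$. Then $s(\psi'-\psi)\ge0$, and for all $Y\in\prod_tC_t$,
\begin{equation}\label{test}
-s\,u^{(i)}e_p^{(j)}\le\tau^{-1}G_X(Y)+K_1s(\psi'-\psi).
\end{equation}
\end{lemma}

\begin{proof}
The points and residuals of both $\tau$-cycles are $O(1)$. From
\[
v_t=\Theta_tA_td_{t-1}+s\Theta_tZ_tx'_{t-1}+(\Theta_t'-\Theta_t)(A_t'x'_{t-1}-b^t)
\]
we get $A_td_{t-1}=\Theta_t^{-1}v_t+O(|s|)$. Further,
\[
g_t=\tau A_t^Tv_t+\tau sZ_t^Tu_t',\qquad
\sum_t\ip{u_t'}{Z_td_{t-1}}=\phi'-\phi+O(\|v\|).
\]
Inserting these relations in \eqref{energy} and using \eqref{coercive} gives
\[
W+\tau R^{-2}\|v\|^2\le-2\tau s(\phi'-\phi)+O\big(\tau|s|\|v\|+\tau s^2\big).
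\]
By Young's inequality there is $K_0\lesssim1$ such that
\begin{equation}\label{monotone}
W+\tfrac12\tau R^{-2}\|v\|^2+\tau s^2\le2\tau\big(K_0s^2-s(\phi'-\phi)\big)=2\tau s(\psi'-\psi).
\end{equation}
This proves the first claim.

Summing \eqref{difference} gives $\tau A^Tv+\tau sZ^T(u+v)+\sum_tw_t=0$. We take the inner product with $e_p$:
\begin{equation}\label{pair}
-\tau s\,u^{(i)}e_p^{(j)}=\tau\ip v{Ae_p}+\tau s\ip v{Ze_p}
+\sum_t\ip{w_t}{e_p-e_t}+\sum_t\ip{w_t}{e_t}.
\end{equation}
Since $\ip{\nu_t'}{y_t-x_t'}\le0$ and $\ip{\nu_t}{d_t}\le0$, we have $\ip{\nu_t'}{e_t}\le\ip{\nu_t'}{d_t}\le\ip{w_t}{d_t}$. Thus
\[
\ip{w_t}{e_t}\le\ip{w_t}{d_t}-\ip{\nu_t}{e_t}.
\]
Apply Young's inequality to the other terms of \eqref{pair}, using $\tau\le1$ and $\|e_p\|\le2R$. Its right-hand side is then at most
\[
G_X(Y)+W+(R+1)\tau(\|v\|^2+s^2).
\]
Now \eqref{test} follows from \eqref{monotone}.
\end{proof}

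\begin{proposition}\label{matrix}
Fix $b\in\Q_b^+$, $\tau\in(0,1]$ and $\delta>0$. The matrices $A\in\Q_A$ that have a $\tau$-cycle with
\[
\gamma(X)<\delta\tau\|u\|^2
\]
form a set of measure $\lesssim\delta\vol\Q_A$.
\end{proposition}

\begin{proof}
Enlarge $K_1\lesssim1$ so that always $|\psi|\le K_1$ and $\|u\|\|e_p\|\le K_1$. Put $L=1/(4K_1mn\delta)$. Let $\mathcal B_{ij}$ consist of those $A\in\Q_A$ for which at least one of the following holds:
\begin{itemize}
\item $a_{ij}$ is within $1/L$ of an endpoint of its range;
\item there are $s\ne0$ with $A+sZ\in\Q_A$, and $\tau$-cycles for $A$ and $A+sZ$, such that $|\psi'-\psi|>L|s|$.
\end{itemize}

Fix all entries except $a=a_{ij}$. For each $a$ select one $\tau$-cycle, and call the resulting value $\psi_*(a)$. By Lemma \ref{entry}, $\psi_*$ is nondecreasing. Extend it by $-K_1$ to the left and by $K_1$ to the right. Its Stieltjes measure has total mass $2K_1$. By the same lemma, the value of $\psi$ for \emph{any} $\tau$-cycle at $a$ lies in $[\psi_*(a-),\psi_*(a+)]$. So the second condition places $a$ in a closed interval $I$ whose Stieltjes measure exceeds $L|I|$. By the one-dimensional Hardy--Littlewood maximal inequality, the union of such intervals has length at most $4K_1/L$. Fubini's theorem and (S3) now give
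\[
\vol\bigcup_{i,j}\mathcal B_{ij}\le mnR\,\frac{4K_1+2}{L}\vol\Q_A\lesssim\delta\vol\Q_A.
\]

Let $A$ lie outside this union, let $X$ be a $\tau$-cycle for $A$, and let $Y\in\prod_tC_t$. For each $(i,j)$ take $s=-u^{(i)}e_p^{(j)}/(2K_1L)$. Then $|s|\le1/L$, so $A+sZ\in\Q_A$, and $s(\psi'-\psi)\le Ls^2$. Hence \eqref{test} yields
\[
\big(u^{(i)}e_p^{(j)}\big)^2\le4K_1L\,\tau^{-1}G_X(Y).
\]
Summing over $i$ and $j$ gives $\delta\tau\|u\|^2\|e_p\|^2\le G_X(Y)$.
\end{proof}

\subsection{Perturbing the right-hand side}
Proposition \ref{matrix} is weak when the residual is small. The next lemma trades a small residual for a small $\tau$, and gains volume in the process.

\begin{lemma}\label{rhs}
Fix $A\in\Q_A$. All cycles for $(A,b)$ have the same residual $u(b)$. The map $u$ is Lipschitz on $\mathbb R^m$ and vanishes exactly on $A(C)$. For $0<\tau\le1$ put
\[
\Gamma_\tau(b)=b-(\tau^{-1}-1)\Theta^{-1}u(b).
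\]
\begin{enumerate}
\item[(a)] A cycle for $(A,b)$ is a $\tau$-cycle for $(A,\Gamma_\tau(b))$, with residual $u(b)/\tau$ and the same growth constant.
\item[(b)] For measurable $S\subseteq\mathbb R^m\setminus A(C)$ we have $\vol S\lesssim\tau\vol\Gamma_\tau(S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Compare cycles for $(A,b)$ and $(A,b+h)$. Here $g_t=A_t^Tv_t$ and $A_td_{t-1}=\Theta_t^{-1}v_t+h^t$. So \eqref{energy} and \eqref{coercive} give
\begin{equation}\label{cocoercive}
W+R^{-2}\|v\|^2\le-2\ip vh.
\end{equation}
Thus $u$ is single-valued and Lipschitz, and $-u$ is monotone. A solution of \eqref{system} in $C$ gives a cycle with zero residual, and the converse is in Lemma \ref{small}. Claim (a) follows by substitution in \eqref{cycle}, since the points and normals do not change.

For (b), first note that $\ip{\Theta(\Gamma_\tau(b+h)-\Gamma_\tau(b))}h\ge\ip{\Theta h}h$. Hence $\Gamma_\tau$ is injective. By Rademacher's theorem and the area formula \cite{EG}, it suffices to show that $|\det D\Gamma_\tau(b)|\gtrsim1/\tau$ at each point $b$ where $u$ is differentiable and nonzero.

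At such a point put $J=-Du(b)$ and $\xi=\ip{Ju}u\ge0$. We claim that $\xi\gtrsim\|u\|^2$. Take $h=su$ and let $s\downarrow0$. By \eqref{cocoercive} and \eqref{difference},
\begin{equation}\label{first}
W+\|v\|^2+\max_t\|d_t-d_0\|^2\lesssim s^2\xi+o(s^2).
\end{equation}
Using $h^t=A_td_{t-1}-\Theta_t^{-1}v_t$ and $\sum_t(A_t^Tu_t+\nu_t)=0$, we find
\[
s\|u\|^2=\sum_t\ip{A_t^Tu_t}{d_{t-1}-d_0}+\sum_t\ip{\nu_t}{d_t-d_0}
-\sum_t\ip{\nu_t}{d_t}-\ip u{\Theta^{-1}v}.
\]
By \eqref{normal}, $-\sum_t\ip{\nu_t}{d_t}\le W=o(s)$. The other terms are bounded by means of \eqref{first} and Lemma \ref{small}. We obtain $s\|u\|^2\lesssim s\|u\|\sqrt\xi+o(s)$, which proves the claim.

The matrix $B=\Theta^{-1/2}J\Theta^{-1/2}$ has a positive semidefinite symmetric part. So its eigenvalues $\beta_l$ have nonnegative real parts, and $\operatorname{tr}B\ge\xi/\ip{\Theta u}u\gtrsim1$. With $\alpha=\tau^{-1}-1$, the matrix $D\Gamma_\tau(b)$ is similar to $\Id+\alpha B$. Therefore
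\[
|\det D\Gamma_\tau(b)|\ge\prod_l(1+\alpha\operatorname{Re}\beta_l)\ge1+\alpha\operatorname{tr}B\gtrsim1/\tau.\qedhere
\]
\end{proof}

\section{Convergence analysis}\label{analysis}

\subsection{Inconsistent data}

\begin{proposition}\label{outside}
For $0<\mu\le1$, let $\mathcal E_\mu$ be the set of $(A,b)\in\Q$ such that $b\notin A(C)$ and some cycle has $\gamma(X)<\mu$. Then
\[
\vol\mathcal E_\mu\lesssim\mu\log(2/\mu)\vol\Q.
\]
\end{proposition}

\begin{proof}
Put $\ell=1/(4R^3)$. Split $\mathcal E_\mu$ into the part $S_0$ where $\|u\|\ge\ell$ and the parts $S_k$, $k\ge1$, where $2^{-k}\ell\le\|u\|<2^{1-k}\ell$.

Fix $k\ge0$, put $\tau=2^{-k}$, and let $(A,b)\in S_k$. Then $\|\Gamma_\tau(b)-b\|\le2R\ell=1/(2R^2)$; for $k=0$ the map $\Gamma_\tau$ is the identity. Hence $\Gamma_\tau(b)\in\Q_b^+$. By Lemma \ref{rhs}(a), the pair $(A,\Gamma_\tau(b))$ belongs to the set $\mathcal B_\tau\subseteq\Q_A\times\Q_b^+$ of data that have a $\tau$-cycle with residual of norm at least $\ell$ and with $\gamma(X)<\mu$.

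Proposition \ref{matrix} with $\delta=\mu/(\tau\ell^2)$, integrated over $\Q_b^+$, gives
\[
\vol\mathcal B_\tau\lesssim\min\{1,\mu/\tau\}\vol\Q.
\]
Lemma \ref{rhs}(b), integrated over $\Q_A$, then gives
\[
\vol S_k\lesssim\tau\vol\mathcal B_\tau\lesssim\min\{2^{-k},\mu\}\vol\Q.
\]
Summation over $k$ completes the proof.
\end{proof}

\subsection{Consistent data}\label{consistent}
We reduce the consistent case to the previous one by reflecting $b$ in the boundary of $A(C)$. Put $\Omega=\{x\in C:Ax=b\}$.

\begin{proposition}\label{inside}
Let $0<\mu\le1$. Outside a set of measure $\lesssim\mu\log(2/\mu)\vol\Q$, every $(A,b)\in\Q$ with $b\in A(C)$ satisfies
\begin{equation}\label{errorbound}
\dist(y,\Omega)\lesssim\mu^{-1/2}\|Ay-b\|\qquad\text{for all }y\in C.
\end{equation}
\end{proposition}

\begin{proof}
The boundary of a convex set is null, so we may assume that $b$ is interior to $A(C)$. Let $b_0$ be a nearest boundary point and put $\rho=\|b_0-b\|$. Let $\Delta$ be the diameter of $\{y\in C:\|Ay-b\|\le\rho\}$.

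We first use Robinson's convexity argument \cite{Rob75} to show that
\begin{equation}\label{robinson}
\dist(y,\Omega)\le(\Delta/\rho)\|Ay-b\|,\qquad y\in C.
\end{equation}
Let $\beta=\|Ay-b\|$. If $0<\beta\le\rho$, choose $y'\in C$ with $Ay'=b-(\rho/\beta)(Ay-b)$. The point $(\rho y+\beta y')/(\rho+\beta)$ lies in $\Omega$, within $\beta\Delta/\rho$ of $y$. If $\beta>\rho$, apply this to $P_\Omega y+(\rho/\beta)(y-P_\Omega y)$, for which both sides of \eqref{robinson} are multiplied by $\rho/\beta$.

If $\rho>1/(4R^2)$, then $\Delta\le2R$ gives \eqref{errorbound}. Otherwise $b^*=2b_0-b$ lies in $\Q_b^+$. A supporting hyperplane of $A(C)$ at $b_0$ also supports the ball of radius $\rho$ about $b$, so it has normal $b_0-b$. Hence
\begin{equation}\label{reflect}
b^*\notin A(C),\qquad P_{A(C)}b^*=b_0,\qquad b=(2P_{A(C)}-\Id)b^*.
\end{equation}

Consider the problem with one block $A$, constraint $C$, identity weight and relaxation parameter $1$. It satisfies (S1)--(S3) on $\Q_A\times\Q_b^+$ with $R^4$ in place of $R$. Here we use $\|A\|\ge1/R$, which follows from $\omega_t=\|A_t^T\Theta_tA_t\|$. Let $\mathcal E_\mu^*$ be its exceptional set from Proposition \ref{outside}. Discard the image of $\mathcal E_\mu^*$ under the map $(A,b^*)\mapsto(A,(2P_{A(C)}-\Id)b^*)$. For fixed $A$ this map is nonexpansive, so it does not increase volume. The discarded set thus has the required measure.

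For the remaining data, $(A,b^*)\notin\mathcal E_\mu^*$. Take $x\in C$ with $Ax=b_0$. By \eqref{reflect}, $x$ is a cycle of the one-block problem, with normal $A^T(b^*-b_0)/\|A\|^2$. Its growth constant is at least $\mu$. So for $y\in C$ with $\|Ay-b\|\le\rho$,
\[
\mu\|y-x\|^2\le\|Ay-b_0\|^2-\frac{\ip{b^*-b_0}{Ay-b_0}}{\|A\|^2}\lesssim\rho^2.
\]
Thus $\Delta\lesssim\rho\mu^{-1/2}$, and \eqref{robinson} gives \eqref{errorbound}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
Let $(A,b)$ lie outside the exceptional sets of Propositions \ref{outside} and \ref{inside}. We show that for all $y_0$,
\begin{equation}\label{decrease}
\mu\dist(Ty_0,\Fix T)^2\lesssim\dist(y_0,\Fix T)^2-\dist(Ty_0,\Fix T)^2.
\end{equation}
Let $Y$ be the sweep starting at $y_0$, so that $y_p=Ty_0$.

If $b\notin A(C)$, take any cycle $X$. Since $\gamma(X)\ge\mu$, Lemma \ref{sweep} gives
\[
\mu\|Ty_0-x_p\|^2\lesssim\|y_0-x_p\|^2-\|Ty_0-x_p\|^2.
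\]
This implies $\Fix T=\{x_p\}$, and \eqref{decrease} follows.

If $b\in A(C)$, then $\Fix T=\Omega$ by Lemmas \ref{small} and \ref{rhs}. Let $X$ be the constant cycle at $P_\Omega y_0$. Its normals vanish, so
\[
G_X(Y)=\|Ay_p-b\|^2+\sum_t\|y_t-y_p\|^2.
\]
By (S2), $\|y_p-P_Cy_p\|^2\lesssim G_X(Y)$. Applying \eqref{errorbound} to $P_Cy_p$ gives $\mu\dist(y_p,\Omega)^2\lesssim G_X(Y)$. Lemma \ref{sweep} again yields \eqref{decrease}.

By \eqref{decrease}, there is $1\le K\lesssim1$ such that $q\le(1+\mu/K)^{-1/2}\le1-\mu/(4K)$. If $4K\mu\le1$, we obtain \eqref{tail} by using $4K\mu$ in place of $\mu$. If $4K\mu>1$, then \eqref{tail} is trivial for a large enough absolute $c$. Optimality is shown in Example \ref{square}.
\end{proof}

Letting $\mu\to0$ and covering $\mathcal A\times\mathbb R^m$ by countably many boxes, we conclude the following for compact, boundedly linearly regular $C_t$:
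\begin{equation}\label{generic}
\text{for almost every $(A,b)$: $q<1$, and $\Fix T$ is one point if $b\notin A(C)$.}
\end{equation}

\subsection{Relaxation parameters}

\begin{lemma}\label{nonstationary}
Let the $C_t$ be compact, $F\ne\emptyset$ and $q<1$. Then the conclusion of Theorem \ref{main}(i) holds.
\end{lemma}

\begin{proof}
Inequality \eqref{step}, with one of the two points in $F$, shows that $\Fix T=F$. By nonexpansivity, for all $x$,
\begin{equation}\label{displacement}
(1-q)\dist(x,F)\le\|x-Tx\|\le\sum_t\|x-U_{t,\omega_t}x\|.
\end{equation}
Put $r_\lambda=x-U_{t,\lambda}x$. Monotonicity of the cone-valued map $N_t$ gives $\ip{r_\omega/\omega-r_\lambda/\lambda}{r_\omega-r_\lambda}\le0$. By the Cauchy--Schwarz inequality,
\[
\big(\|r_\omega\|/\omega-\|r_\lambda\|/\lambda\big)\big(\|r_\omega\|-\|r_\lambda\|\big)\le0.
\]
This gives the standard comparison $\|r_{\omega_t}\|\le(2/\varepsilon)\|r_\lambda\|$ for $\lambda\ge\varepsilon$.

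Consider $s$ steps starting at $x^k$ that use every block, and let $L$ be the sum of their lengths. If step $j$ among them uses block $t$, then
\[
\|x^k-U_{t,\lambda_j}x^k\|\le2\|x^k-x^j\|+\|x^j-x^{j+1}\|\le2L.
\]
Thus $(1-q)\dist(x^k,F)\le4pL/\varepsilon$. On the other hand, \eqref{step} gives
\[
\dist(x^{k+s},F)^2\le\dist(x^k,F)^2-\frac{\varepsilon}{4s}L^2.
\]
Hence $\dist(x^k,F)$ decreases geometrically. The sequence is Fej\'er monotone with respect to $F$, so it converges linearly to a point of $F$.
\end{proof}

\subsection{Polyhedral and unbounded sets}

\begin{lemma}\label{polytope}
If the $C_t$ are polytopes, then $q<1$ for every $(A,b)$.
\end{lemma}

\begin{proof}
The graph of $\Id-T$ is a finite union of polyhedra. Robinson's theorem \cite{Rob81} says that a multifunction with such a graph is locally upper Lipschitz. Applied to $(\Id-T)^{-1}$ at zero, it gives $\dist(y,\Fix T)\le\kappa\|y-Ty\|$ whenever $\|y-Ty\|$ is small. With a larger $\kappa$ this holds on the bounded set $C_p$. Taking $y=Tx$, we get $\dist(Tx,\Fix T)\le\kappa\|x-Tx\|$ for all $x$.

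Now sum \eqref{step} along the sweeps from $x$ and from $P_{\Fix T}x$, with $\varepsilon=\min_t\{1,2-\omega_t\}$. This gives
\[
\dist(x,\Fix T)^2-\dist(Tx,\Fix T)^2\ge\frac\varepsilon{4p}\|x-Tx\|^2.
\]
The two inequalities imply $q<1$.
\end{proof}

\begin{lemma}\label{exist}
For almost every $A$, the operator $T$ has a fixed point for all $b$. If the $C_t$ are polyhedral, this holds for every $A$.
\end{lemma}

\begin{proof}
Fix $z\in C$. For the sweep $x_0,\dots,x_p=Tx_0$ from an arbitrary point, define $u_t$ and $\nu_t$ by \eqref{cycle} with $\tau=1$. Then
\[
\|x_t-z\|^2+\|\nu_t\|^2\le\|x_{t-1}-z\|^2-(2-\omega_t)\ip{u_t}{\Theta_t^{-1}u_t}+2\ip{u_t}{A_tz-b^t}.
\]
So there are $\alpha,\beta>0$, independent of $x_0$, such that
\begin{equation}\label{drift}
\|Tx_0-z\|^2+\alpha\sum_t\big(\|u_t\|^2+\|\nu_t\|^2\big)\le\|x_0-z\|^2+\beta.
\end{equation}
For $0<\delta<1$, let $y_\delta$ be the fixed point of the contraction $x\mapsto z+(1-\delta)(Tx-z)$. By \eqref{drift}, the $u_t$ and $\nu_t$ of the sweep from $y_\delta$ are bounded uniformly in $\delta$, and $\delta\|Ty_\delta-z\|^2\le\beta$. Thus
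\[
\|y_\delta-Ty_\delta\|=\delta\|Ty_\delta-z\|\to0\qquad(\delta\to0).
\]
In the polyhedral case the range of $\Id-T$ is a finite union of polyhedra. It is closed, so it contains zero.

In general, suppose that $T$ has no fixed point. Then $\|y_\delta\|\to\infty$. Let $d$ be a cluster point of $y_\delta/\|y_\delta\|$. The whole sweep stays at bounded distance from $y_\delta$, and its residuals are bounded. Hence $Ad=0$, and $d$ lies in the recession cone of every $C_t$, and so in the recession cone $V$ of $C$. Moreover $A(V)\ne\mathbb R^m$, since otherwise $b\in A(z+V)\subseteq A(C)$.

It remains to show that such matrices form a null set. After scaling, $d^{(j)}=\sigma\in\{-1,1\}$ for some $j$. Put $V'=\{x\in V:x^{(j)}=\sigma\}$. Zero belongs to $A(V')$ but not to its interior. Now $A(V')$ is the translate, by $\sigma$ times the $j$th column of $A$, of a convex set determined by the other columns. So the $j$th column is confined to the boundary of a convex set. The matrices in question form a $\sigma$-compact set for each $j$ and $\sigma$, and Fubini's theorem finishes the proof.
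\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $z\in C$. Let $B_N$ be the closed ball of radius $N\in\mathbb N$ about $z$. Since $P_C$ maps $B_N$ into itself, $\dist(x,C\cap B_N)=\dist(x,C)$ on $B_N$. Hence the truncated sets $C_t\cap B_N$ satisfy (S2) for some $R$, which is all that was used for \eqref{generic}. Discard the null sets of \eqref{generic} for all $N$, and the null set of Lemma \ref{exist}.

For the remaining data $T$ has a fixed point. By nonexpansivity, the iterates in (i) and (ii), including the intermediate ones, are bounded. Choose $N$ so that $B_N$ contains them. If $P_{C_t}y\in B_N$, then $P_{C_t}y=P_{C_t\cap B_N}y$. So they are also iterates of the truncated problem, for which $q<1$.

Now (ii) follows from \eqref{fejer} and the continuity of $T$. For (i), choose $N$ so that $B_N$ also meets $F$. The common fixed point set of the truncated problem is then $F\cap B_N$, and Lemma \ref{nonstationary} applies. For (iii), any two cycles are cycles of one truncated problem, so they coincide by \eqref{generic}.

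For polyhedral sets, truncate by cubes and use Lemma \ref{polytope} in place of \eqref{generic}. No data need then be discarded for (i) and (ii).
\end{proof}

\section{Examples}\label{examples}

In this section all weights and relaxation parameters equal one. The first example completes the proof of Theorem \ref{rate}.

\begin{example}[The order in \eqref{tail} is attained]\label{square}
Let $p=m=1$, $C=[-1,0]^2$ and $A=(a_1,a_2)$. Let $\Q$ be given by $a_1\in[1,2]$ and $a_2,b\in[0,1]$. Then (S1)--(S3) hold with $R=5$. For $a_2,b>0$ we have $\Fix T=\{0\}$. The second coordinate of $T(0,-1)$ shows that $q\ge1-a_2(b+a_2)$. Thus $q>1-\mu$ whenever $\sqrt\mu\le b\le1$ and $0<a_2<\mu/(2b)$. These data have relative measure
\[
\int_{\sqrt\mu}^1\frac\mu{2b}\,db=\frac\mu4\log\frac1\mu.
\]
\end{example}

\begin{example}[A generic right-hand side is not enough]
Let $p=m=1$, $C=\{(\xi,\eta):\xi^4+\eta^4\le1\}$, $A=(1,0)$ and $b\ge1$. By Theorem \ref{old}, the iterates $(\xi_k,\eta_k)$ tend to $(1,0)$. The normal of $C$ at a boundary point is parallel to $(\xi^3,\eta^3)$. So if $\eta_0>0$, then all $\eta_k$ are positive and
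\[
\eta_k-\eta_{k+1}=(b-\xi_{k+1})(\eta_{k+1}/\xi_{k+1})^3.
\]
Hence $\eta_{k+1}/\eta_k\to1$. For this matrix, linear convergence fails for every $b\ge1$.
\end{example}

\begin{example}[Regularity is needed in (S2)]
Let $p=m=2$ and $C_{1,2}=D_\pm\times[-1,1]^2$, where $D_\pm$ are the unit discs centered at $(\pm1,0)$. For all data near $A=(0\ \ \Id)$, $b=0$, there is exactly one solution $z$ in $C$, and $\ker A$ contains a vector $v=(0,1,*,*)$. For small $s$, the point $x=z+sv$ solves \eqref{system} and is within $s^2/2$ of both sets. Hence $\|x-Tx\|\le s^2$, while $\|x-z\|\ge|s|$. So $q=1$ on an open set of data.
\end{example}

Finally, polytopes are the only compact constraints that have no exceptional data.

\begin{proposition}
Let $p=m=1$ and let $C$ be compact and convex. Then $q(A,b)<1$ for all $A\ne0$ and all $b$ if and only if $C$ is a polytope.
\end{proposition}

\begin{proof}
Sufficiency is Lemma \ref{polytope}. For necessity we may assume that $C$ is not a point. Let $a$ be a unit vector parallel to the affine hull of $C$. Take $A=a^T$ and $b=\max_C\ip a\cdot$. Then $\Fix T$ is the face $F_a$ exposed by $a$, and for $x\in C$,
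\[
(1-q)\dist(x,F_a)\le\|x-Tx\|\le b-\ip ax.
\]
If $\|a'-a\|<1-q$ and $x\in C\setminus F_a$, it follows that $\ip{a'}{P_{F_a}x-x}>0$. Thus $F_{a'}\subseteq F_a$. By compactness of the sphere, finitely many faces $F_a$ cover the relative boundary of $C$. A segment from a relative interior point of $C$ to a point of the affine hull outside $C$ crosses one of these faces. So the corresponding finitely many inequalities define $C$ within its affine hull.
\end{proof}

\section{Conclusion}
For almost every linear system, P-BIM converges linearly without polyhedrality and, with stationary parameters, without consistency. For bounded constraints, the proportion of systems with contraction factor above $1-\mu$ is at most of order $\mu\log(1/\mu)$, and this order is attained. The bound is uniform over all convex sets of a given size and regularity. We have not tried to optimize the exponent $c$ in \eqref{tail}. The matrix must be allowed to vary, so for one prescribed matrix and a non-polyhedral set the results make no claim.

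\end{document}
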